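\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm,algorithm,algorithmic}

\def\x{{\mathbf x}}
\def\E{{\mathbb E}}
\def\Real{{\mathbb R}}
\def\FF{{\mathcal F}}
\def\HH{{\mathcal H}}
\def\Sur{{\mathcal S}}
\def\TT{{\mathcal T}}
\def\barf{{\bar f}}
\def\barg{{\bar g}}
\def\barh{{\bar h}}
\def\defin{\triangleq}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\proofstep}[1]{\par\medskip\noindent{\bfseries #1:}\newline}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\title{A Short Convergence Proof for\\ Stochastic Majorization-Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic majorization-minimization optimizes an expected cost by minimizing a
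running average of upper bounds on the sampled losses. Mairal proved in 2013
that, for non-convex losses, the objective values converge almost surely and the
limit points are stationary. His proof relies on quasi-martingales and on a rate
from empirical process theory. In this paper, we give a short proof that needs
neither. We show that a Moreau-type envelope, built from the averaged surrogate
itself, is a supermartingale up to a summable error. The only theorem of
probability that we import is the convergence of non-negative supermartingales.
The argument allows square-summable weights, requires no parameterization of the
surrogates, and includes the partially separable case. The inequality on which
it rests also gives Mairal's convex and strongly convex rates, with the same
constants.
\end{abstract}

\section{Introduction}
A majorization-minimization method replaces a difficult objective by an upper
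bound that is tight at the current estimate~\cite{lange}. When the objective $f$
is an expectation, the stochastic scheme of Mairal~\cite{mairal} builds such a
bound for one sampled loss at a time, and takes for $\theta_n$ the minimizer of
a weighted average $\barg_n$ of the bounds collected so far. The main result
of~\cite{mairal}, stated there as Propositions~3.3--3.5, concerns constrained
problems that are neither convex nor smooth: with probability one, $f(\theta_n)$
converges and all limit points of $(\theta_n)$ are stationary. It comes with two
rates for convex problems, Propositions~3.1 and~3.2. In this paper, we derive
all five propositions from one elementary inequality.

The original non-convex proof follows the analysis of online matrix
factorization~\cite{mbps} and monitors the value $\barg_n(\theta_n)$. The
expected increase of this value involves the difference between $f$ and an
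empirical risk, at a point that depends on all past samples. Summing these
differences calls for a \emph{rate} in a weighted uniform law of large numbers.
Related results have been obtained for the weights $1/n$~\cite{ssum}, for
inexact surrogates~\cite{mensch}, and for Markovian data, with complexity
bounds~\cite{lyu}; as far as we know, their proofs all go through such a rate.
The stochastic approximation analysis of online EM~\cite{cappe} is different,
but it needs a smooth, finitely parameterized model.

We monitor instead the quantity
\begin{equation}\label{eq:phi}
   \Phi_n^\lambda \defin \min_{\theta\in\Theta}\big[f(\theta)+\lambda D_n(\theta)\big],
   \qquad\text{where}\qquad D_n(\theta)\defin\barg_n(\theta)-\barg_n(\theta_n).
\end{equation}
To bound its expected increase, the new loss is only evaluated at points that do
not depend on the new sample, and no empirical risk appears. It follows that
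$\Phi_n^\lambda$ converges for every large $\lambda$. Since
$|\Phi_n^\lambda-f(\theta_n)|=O(1/\lambda)$ uniformly in $n$, the sequence
$f(\theta_n)$ converges too. This fact, which comes late in~\cite{mairal}, is
thus available from the start, and stationarity follows from it by averaging.

The closest technique is that of Davis and Drusvyatskiy~\cite{dd}, to whom we
owe the use of a Moreau envelope as a potential function. It has been extended
to Bregman divergences~\cite{ddm,zhang} and combined with supermartingale
convergence~\cite{asi,li}. These works treat proximal steps in a fixed geometry,
without averaging the models. The gap $D_n$ also has precedents: it is the
analogue of the Fenchel coupling of dual averaging~\cite{zhou}, and its
recursion is a stability estimate of follow-the-leader type~\cite{hazan}. What
we add is the use of this random, possibly non-smooth gap as the penalty
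in~(\ref{eq:phi}), together with the limit $\lambda\to+\infty$.

Section~\ref{sec:surrogates} describes the surrogates, Section~\ref{sec:stoch}
states the results, Section~\ref{sec:compare} compares the two analyses, and
Section~\ref{sec:ccl} concludes. Complete proofs are in the appendix; they
assume no result of~\cite{mairal}.

\section{First-Order Surrogate Functions and a Relaxation}\label{sec:surrogates}
We fix a convex set $\Theta\subseteq\Real^p$ and write $\|\cdot\|$ for the
Euclidean norm. The following definition retains the only property of the
approximation error that we need.

\begin{definition}[\bfseries Relaxed Surrogate Functions]~\label{def:sur}\newline
For $L\geq0$, let $\HH_L$ be the set of functions $h:\Theta\to[0,+\infty)$ such
that $\sqrt h$ is $\sqrt{L/2}$-Lipschitz. For $\rho>0$ and $\kappa$ in $\Theta$,
let $\TT_{L,\rho}(f,\kappa)$ be the set of $\rho$-strongly convex functions $g$
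on $\Theta$ with $g(\kappa)=f(\kappa)$ and $g-f\in\HH_L$.
\end{definition}
\noindent In particular, such a surrogate satisfies
\begin{equation}\label{eq:sandwich}
   f(\theta)\leq g(\theta)\leq f(\theta)+\frac L2\|\theta-\kappa\|^2
   \qquad\text{for all $\theta$ in $\Theta$.}
\end{equation}
Both families considered in~\cite{mairal} are of this kind.

\medskip\noindent$\bullet$ {\bfseries First-Order Surrogates.}\\
The class $\Sur_{L,\rho}(f,\kappa)$ of~\cite{mairal} consists of the
$\rho$-strongly convex functions $g$ whose error $g-f$ vanishes at $\kappa$, is
non-negative on $\Real^p$, and has an $L$-Lipschitz gradient. By
Lemma~\ref{lemma:sqrt}(i), they belong to $\TT_{L,\rho}(f,\kappa)$.

\medskip\noindent$\bullet$ {\bfseries Partially Separable Surrogates.}\\
Let $f=f^{(0)}+\sum_{k=1}^Kf^{(k)}\circ\gamma_k$, with
$\gamma_k:\Real^p\to\Real$ convex and $R$-Lipschitz. Take $g^{(0)}$ in
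$\Sur_{L_0,\rho}(f^{(0)},\kappa)$ and non-decreasing functions $g^{(k)}$ in
$\Sur_{L_k,0}(f^{(k)},\gamma_k(\kappa))$, and set
$g\defin g^{(0)}+\sum_{k=1}^Kg^{(k)}\circ\gamma_k$. Each $g^{(k)}\circ\gamma_k$
is convex, and each $(g^{(k)}-f^{(k)})\circ\gamma_k$ is in $\HH_{R^2L_k}$ by
Lemma~\ref{lemma:sqrt}(i). By Lemma~\ref{lemma:sqrt}(ii), $g$ is in
$\TT_{L,\rho}(f,\kappa)$ with $L=L_0+R^2\sum_{k=1}^KL_k$.

\section{Stochastic Optimization}\label{sec:stoch}
The goal is to minimize over $\Theta$ a finite-valued expected cost
$f(\theta)\defin\E_\x[\ell(\x,\theta)]$. Algorithm~\ref{alg} is the scheme
of~\cite{mairal}, with the surrogates of Definition~\ref{def:sur}.

\begin{algorithm}[hbtp]
\caption{Stochastic Majorization-Minimization~\cite{mairal}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\theta_0\in\Theta$; deterministic weights $(w_n)_{n\geq1}$ in $(0,1]$.
\STATE set $\barg_0(\theta)\defin\frac\rho2\|\theta-\theta_0\|^2$;
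\FOR{$n=1,2,\ldots$}
\STATE sample a fresh copy $\x_n$ of $\x$ and set $f_n\defin\ell(\x_n,\cdot)$;
\STATE pick $g_n$ in $\TT_{L,\rho}(f_n,\theta_{n-1})$ and set $\barg_n\defin(1-w_n)\barg_{n-1}+w_ng_n$;
\STATE set $\theta_n\defin\argmin_{\theta\in\Theta}\barg_n(\theta)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in~\cite{mairal}, it is understood that the surrogates are chosen measurably
and that the minimizers exist; the latter is automatic when $\Theta$ is closed.
We call $\FF_n$ the $\sigma$-field generated by the first $n$ iterations, so
that $\x_n$ is independent of $\FF_{n-1}$. One assumption is common to all
results:
\begin{itemize}
   \item[\bfseries (A)] every $f_n$, and hence $f$, is $R$-Lipschitz on $\Theta$.
\end{itemize}
Since $\barg_n$ is $\rho$-strongly convex, Lemma~\ref{lemma:growth} shows that
the gap $D_n=\barg_n-\barg_n(\theta_n)$ satisfies
\begin{equation}\label{eq:growth}
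   D_n(\theta)\geq\frac\rho2\|\theta-\theta_n\|^2\qquad\text{for all $\theta$ in $\Theta$.}
\end{equation}
The whole analysis is based on the next inequality, which does not require
convex losses.

\begin{lemma}[\bfseries Recursion for the Gap]~\label{lemma:key}\newline
Under {\bfseries (A)}, for all $n\geq1$ and $\theta$ in $\Theta$,
\[
   D_n(\theta)\leq(1-w_n)D_{n-1}(\theta)
   +w_n\Big[f_n(\theta)-f_n(\theta_{n-1})+\frac L2\|\theta-\theta_{n-1}\|^2\Big]
   +\frac{R^2w_n^2}{2\rho}.
\]
\end{lemma}

\subsection{Convergence Analysis - Convex Case}
Here and in the next subsection, $\theta^\star$ minimizes $f$ on $\Theta$ and
$f^\star\defin f(\theta^\star)$. Summing the recursion at $\theta=\theta^\star$
gives Proposition~3.1 of~\cite{mairal}.

\begin{proposition}[\bfseries Rate for Convex Losses]~\label{prop:convex}\newline
Assume {\bfseries (A)}, that the $f_n$ are convex, and that $\rho=L$. For
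$n\geq1$, the weighted average
$\bar\theta_{n-1}\defin\sum_{k=1}^nw_k\theta_{k-1}/\sum_{k=1}^nw_k$ satisfies
\[
   \E[f(\bar\theta_{n-1})-f^\star]\leq
   \frac{L\|\theta^\star-\theta_0\|^2+\frac{R^2}L\sum_{k=1}^nw_k^2}{2\sum_{k=1}^nw_k}.
\]
\end{proposition}
\noindent The bound is $O(1/\sqrt n)$ for $w_k=\gamma/\sqrt n$, and
$O(\log n/\sqrt n)$ for $w_k=\gamma/\sqrt k$.

\subsection{Convergence Analysis - Strongly Convex Case}
The same recursion gives Proposition~3.2 of~\cite{mairal}, where it is further
assumed that
\begin{itemize}
   \item[\bfseries (B)] every $f_n$ is $\mu$-strongly convex, with $\mu>0$.
\end{itemize}

\begin{proposition}[\bfseries Rate for Strongly Convex Losses]~\label{prop:strong}\newline
Assume {\bfseries (A)}, {\bfseries (B)} and $\rho=L+\mu$. Let
$\beta\defin\mu/\rho$ and $w_n\defin\frac{1+\beta}{1+\beta n}$, and set
$\hat\theta_0\defin\theta_0$,
$\hat\theta_n\defin(1-w_{n+1})\hat\theta_{n-1}+w_{n+1}\theta_n$. For $n\geq1$,
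\[
   \E[f(\hat\theta_{n-1})-f^\star]+\frac\rho2\E[\|\theta^\star-\theta_n\|^2]
   \leq\frac1{1+\beta n}\max\Big(\frac{2R^2}\mu,\ \rho\|\theta^\star-\theta_0\|^2\Big).
\]
\end{proposition}

\subsection{Convergence Analysis - Non-Convex Case}
We come to the main result. The assumptions are lettered as in~\cite{mairal},
and a prime marks those that we weaken:
\begin{itemize}
   \item[\bfseries (C$'$)] $\Theta$ is compact;
   \item[\bfseries (D)] $|f_n|\leq M$ on $\Theta$, for some constant $M$;
   \item[\bfseries (E$'$)] $w_1=1$, $\sum_nw_n=+\infty$, and $\sum_nw_n^2<+\infty$;
   \item[\bfseries (F)] for $\theta,\theta'$ in $\Theta$, the limit
   $\nabla f(\theta,\theta'-\theta)\defin\lim_{t\downarrow0}\frac1t[f(\theta+t(\theta'-\theta))-f(\theta)]$
   exists, and likewise for every $f_n$.
\end{itemize}
For a sequence $(u_n)_{n\geq1}$ of numbers or functions, we write
$\bar u_n\defin(1-w_n)\bar u_{n-1}+w_nu_n$. Since $w_1=1$, the initial term
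$\bar u_0$ plays no role, and $\bar u_n$ is the convex combination
\begin{equation}\label{eq:weights}
   \bar u_n=\sum_{i=1}^nw_n^iu_i,\qquad w_n^i\defin w_i\prod_{j=i+1}^n(1-w_j).
\end{equation}
In particular, $\barf_n$ is the weighted empirical risk.

\begin{proposition}[\bfseries Non-Convex Losses - Convergence and Stationarity]~\label{prop:main}\newline
Assume {\bfseries (A)}, {\bfseries (C$'$)}, {\bfseries (D)} and
{\bfseries (E$'$)}. With probability one,
\begin{itemize}
   \item[(i)] the sequence $(f(\theta_n))_{n\geq0}$ converges;
   \item[(ii)] $\barf_n$ converges to $f$ uniformly on $\Theta$.
\end{itemize}
If {\bfseries (F)} holds as well, then with probability one,
\begin{itemize}
   \item[(iii)] $\displaystyle\liminf_{n\to+\infty}\ \inf_{\theta\in\Theta\setminus\{\theta_n\}}
   \frac{\nabla\barf_n(\theta_n,\theta-\theta_n)}{\|\theta-\theta_n\|}\geq0$;
   \item[(iv)] every limit point $\theta_\infty$ of $(\theta_n)_{n\geq0}$ satisfies
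   $\nabla f(\theta_\infty,\theta-\theta_\infty)\geq0$ for all $\theta$ in $\Theta$.
\end{itemize}
\end{proposition}
\noindent For first-order surrogates, (i)--(iii) give Proposition~3.3
of~\cite{mairal} and (iv) gives its Proposition~3.4. For partially separable
surrogates, (i)--(iv) give its Proposition~3.5.

\section{Comparison with the Original Analysis}\label{sec:compare}
\subsection{Tools}
The non-convex proof of~\cite{mairal} uses the quasi-martingale theorem, an
entropy bound for empirical processes, and a transfer of that bound to weighted
averages (Theorem~A.1 and Lemmas~B.6 and~B.7 there). It then passes from
convergent series to vanishing terms through a crossing argument and a bound on
$\|\theta_n-\theta_{n-1}\|$ (Lemmas~A.5, A.6 and~B.8). Two more arguments treat
limit points and the partially separable case. Our proof dispenses with these
steps. It uses uniform convergence only in the qualitative form~(ii), which is
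part of the statement and follows from pointwise convergence.

\subsection{Assumptions}
In~\cite{mairal}, the data have compact support, and the weights are
non-increasing with $\sum_nw_n^2\sqrt n<+\infty$. For (iv), the functions
$\barg_n$ must also belong to a compactly parameterized family, a condition
that~\cite{ssum} avoids in its own setting. None of this is needed here. For
instance, $w_n=n^{-\alpha}$ is allowed for $\alpha$ in $(1/2,1]$ instead of
$(3/4,1]$.

We also note that the proof of Lemma~B.7 of~\cite{mairal} uses
$w_n^i\geq w_n^{i-1}$. This fails for some weights permitted by the statement,
such as $w_n=1/(n+n\log n)$. Proposition~\ref{prop:main} covers these weights
too.

\section{Conclusion}\label{sec:ccl}
The guarantees of~\cite{mairal} all follow from one recursion for the gap of the
averaged surrogate. Evaluated at a minimizer of $f$, it gives the convex rates.
Inserted in the envelope~(\ref{eq:phi}), it gives almost sure convergence
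without convexity. We have only considered independent samples and exact
minimization, and it would be interesting to know whether the same envelope
shortens the analyses of~\cite{lyu,mensch}.

\appendix
\section{Mathematical Background}
The three facts below are classical. We include their short proofs.

\begin{lemma}[\bfseries Quadratic Growth]~\label{lemma:growth}\newline
If $\kappa$ minimizes a $\rho$-strongly convex function $\varphi$ on $\Theta$,
then $\varphi(\theta)\geq\varphi(\kappa)+\frac\rho2\|\theta-\kappa\|^2$ on $\Theta$.
\end{lemma}
\begin{proof}
For $t$ in $(0,1)$, we have $0\leq\varphi(\kappa+t(\theta-\kappa))-\varphi(\kappa)
\leq t(\varphi(\theta)-\varphi(\kappa))-\frac\rho2t(1-t)\|\theta-\kappa\|^2$.
Divide by $t$ and let $t\downarrow0$.
\end{proof}

\begin{lemma}[\bfseries Square Roots of Non-Negative Functions]~\label{lemma:sqrt}\newline
(i) If $h:\Real^m\to[0,+\infty)$ has an $L$-Lipschitz gradient, then $\sqrt h$
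is $\sqrt{L/2}$-Lipschitz.\newline
(ii) If $h_i\in\HH_{L_i}$ and $a_i\geq0$ for $i=1,\ldots,n$, then
$\sum_ia_ih_i\in\HH_L$ with $L=\sum_ia_iL_i$.
\end{lemma}
\begin{proof}
(i) Taylor's formula gives
$0\leq h(\theta+z)\leq h(\theta)+\nabla h(\theta)^\top z+\frac L2\|z\|^2$ for all
$z$. The right-hand side being non-negative for all $z$, we have
$\|\nabla h(\theta)\|^2\leq2Lh(\theta)$. Hence
$h(\theta+z)\leq(\sqrt{h(\theta)}+\sqrt{L/2}\,\|z\|)^2$.
(ii) The function $\sqrt{\sum_ia_ih_i}$ is the Euclidean norm of the map
$(\sqrt{a_ih_i})_{i\leq n}$, which is $\sqrt{L/2}$-Lipschitz.
\end{proof}

\begin{theorem}[\bfseries Supermartingales with Summable Errors~\cite{rs}]~\label{theo:super}\newline
Let $X_n,Y_n\geq0$ be integrable and $\FF_n$-measurable, and let $c_n\geq0$ be
constants with $\sum_nc_n<+\infty$. If
$\E[X_n|\FF_{n-1}]\leq X_{n-1}-Y_{n-1}+c_n$ for all $n\geq1$, then almost surely
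$X_n$ has a finite limit and $\sum_nY_n<+\infty$.
\end{theorem}
\begin{proof}
The sequence $X_n+\sum_{k<n}Y_k+\sum_{k>n}c_k$ is a non-negative
supermartingale, so it has a finite limit almost surely by Doob's theorem. The
non-decreasing sums $\sum_{k<n}Y_k$ are then bounded, and both claims follow.
\end{proof}

\section{An Auxiliary Lemma}
We need the following law of large numbers, of a type familiar in stochastic
approximation (see~\cite{rusz}).

\begin{lemma}[\bfseries Convergence of Weighted Averages]~\label{lemma:avg}\newline
Assume {\bfseries (E$'$)}, and let $U_n$ be $\FF_n$-measurable with $|U_n|\leq M$.
If $V_n\defin\E[U_n|\FF_{n-1}]$ converges almost surely to a random variable $V$,
then so does $\bar U_n$.
\end{lemma}
\begin{proof}
The weights in~(\ref{eq:weights}) sum to one, and $w_n^i\to0$ for each fixed $i$
because $\sum_jw_j=+\infty$. Thus $\bar V_n\to V$ almost surely. The difference
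$Z_n\defin\bar U_n-\bar V_n$, with $Z_0\defin0$, satisfies
$Z_n=(1-w_n)Z_{n-1}+w_n(U_n-V_n)$, so that
\[
   \E[Z_n^2|\FF_{n-1}]\leq(1-w_n)^2Z_{n-1}^2+M^2w_n^2\leq Z_{n-1}^2-w_nZ_{n-1}^2+M^2w_n^2.
\]
By Theorem~\ref{theo:super}, almost surely $Z_n^2$ converges and
$\sum_nw_nZ_{n-1}^2<+\infty$. As $\sum_nw_n=+\infty$, the limit is zero.
\end{proof}

\section{Proofs of the Main Lemma and Propositions}

\subsection{Proof of Lemma~\ref{lemma:key}}
\begin{proof}
Since $g_n(\theta_{n-1})=f_n(\theta_{n-1})$, we have for all $\theta$ in $\Theta$
\begin{equation}\label{eq:identity}
   \barg_n(\theta)-\barg_n(\theta_{n-1})
   =(1-w_n)D_{n-1}(\theta)+w_n\big[g_n(\theta)-f_n(\theta_{n-1})\big].
\end{equation}
By $D_{n-1}\geq0$, $g_n\geq f_n$ and {\bfseries (A)}, the right-hand side is at
least $-Rw_n\|\theta-\theta_{n-1}\|$. In other words, $\theta_{n-1}$ minimizes
the $\rho$-strongly convex function $\barg_n+Rw_n\|\cdot-\theta_{n-1}\|$ on
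$\Theta$. With $r\defin\|\theta_n-\theta_{n-1}\|$, Lemma~\ref{lemma:growth}
gives\footnote{For convex losses, (\ref{eq:drop}) is Lemma~B.2 of~\cite{mairal},
proved there with subgradients.}
\begin{equation}\label{eq:drop}
   \barg_n(\theta_{n-1})-\barg_n(\theta_n)\leq Rw_nr-\frac\rho2r^2\leq\frac{R^2w_n^2}{2\rho}.
\end{equation}
Add~(\ref{eq:identity}) and~(\ref{eq:drop}), and bound $g_n(\theta)$
by~(\ref{eq:sandwich}).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:convex}}
\begin{proof}
Let $d_n\defin\E[D_n(\theta^\star)]$, $\delta_n\defin\E[f(\theta_n)-f^\star]$ and
$\xi_n\defin\frac12\E[\|\theta^\star-\theta_n\|^2]$. They are finite: by
induction, Lemma~\ref{lemma:key}, {\bfseries (A)} and~(\ref{eq:growth}) show that
$D_n(\theta^\star)$ and $\|\theta^\star-\theta_n\|$ are bounded random variables
for each $n$. Taking expectations in Lemma~\ref{lemma:key} and
in~(\ref{eq:growth}) gives, for any $L$ and $\rho$,
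\begin{equation}\label{eq:mean}
   d_n+w_n\delta_{n-1}\leq(1-w_n)d_{n-1}+Lw_n\xi_{n-1}+\frac{R^2w_n^2}{2\rho},
   \qquad\rho\xi_{n-1}\leq d_{n-1}.
\end{equation}
When $\rho=L$, this yields $w_k\delta_{k-1}\leq d_{k-1}-d_k+R^2w_k^2/(2L)$. Sum
over $k\leq n$, use $d_0=\frac L2\|\theta^\star-\theta_0\|^2$ and $d_n\geq0$, and
apply Jensen's inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:strong}}
\begin{proof}
Note that $0<\beta\leq1$ and $w_1=1$. Let $\bar\delta_0\defin0$,
$\bar\delta_n\defin(1-w_n)\bar\delta_{n-1}+w_n\delta_{n-1}$, and
\[
   v_n\defin d_n+\frac{1+\beta}2\,\bar\delta_n,\qquad
   c\defin\max\Big(\frac{R^2}\mu,\ \frac\rho2\|\theta^\star-\theta_0\|^2\Big).
\]
We have $L=(1-\beta)\rho$ and $R^2/\rho\leq\beta c$, and Lemma~\ref{lemma:growth}
applied to $f$ gives $\delta_{n-1}\geq\beta\rho\xi_{n-1}$. Since
$\rho\xi_{n-1}\leq v_{n-1}$, we deduce from~(\ref{eq:mean}) that
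\begin{align*}
   v_n&\leq(1-w_n)v_{n-1}+w_n\Big[L\xi_{n-1}-\frac{1-\beta}2\delta_{n-1}\Big]+\frac{R^2w_n^2}{2\rho}\\
      &\leq\Big[1-w_n+(1-\beta)\Big(1-\frac\beta2\Big)w_n\Big]v_{n-1}+\frac{\beta c}2w_n^2.
\end{align*}
We claim that $v_n\leq cw_{n+1}$. This holds for $n=0$. If it holds for $n-1$,
then, because $(1-\beta/2)(1+\beta)\geq1$,
\[
   v_n\leq cw_n\Big[1-\beta\Big(1-\frac\beta2\Big)w_n\Big]
   \leq cw_n\Big[1-\frac\beta{1+\beta(n+1)}\Big]=cw_{n+1}.
\]
Finally, Jensen's inequality gives
$\E[f(\hat\theta_{n-1})-f^\star]\leq\bar\delta_n$, so the quantity to be bounded
is at most
$\bar\delta_n+d_n\leq\frac2{1+\beta}v_n\leq\frac{2cw_n}{1+\beta}=\frac{2c}{1+\beta n}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}
\begin{proof}
Let $Q$ be a countable dense subset of $\Theta$. The functions $f$ and $D_n$ are
continuous, so the minimum $\Phi_n^\lambda$ in~(\ref{eq:phi}) is also an infimum
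over $Q$. It is therefore $\FF_n$-measurable.

\proofstep{Convergence of $f(\theta_n)$}
Fix an integer $\lambda>L/\rho$. By {\bfseries (A)} and~(\ref{eq:growth}),
$f(\theta)+\lambda D_n(\theta)\geq f(\theta_n)-Rr+\frac{\lambda\rho}2r^2$, where
$r=\|\theta-\theta_n\|$. Together with $D_n(\theta_n)=0$, this gives
\begin{equation}\label{eq:close}
   f(\theta_n)-\frac{R^2}{2\lambda\rho}\leq\Phi_n^\lambda\leq f(\theta_n).
\end{equation}
For $\theta$ in $Q$, we have $\Phi_n^\lambda\leq f(\theta)+\lambda D_n(\theta)$.
We bound $D_n(\theta)$ by Lemma~\ref{lemma:key}, in which $1-w_n\leq1$ and
$\frac L2\|\theta-\theta_{n-1}\|^2\leq\lambda D_{n-1}(\theta)$
by~(\ref{eq:growth}). Since $\x_n$ is independent of $\FF_{n-1}$, almost surely
\[
   \E[\Phi_n^\lambda|\FF_{n-1}]\leq f(\theta)+\lambda D_{n-1}(\theta)
   +\lambda w_n\big[f(\theta)+\lambda D_{n-1}(\theta)-f(\theta_{n-1})\big]
   +\frac{\lambda R^2w_n^2}{2\rho}.
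\]
Taking the infimum over $Q$ and using~(\ref{eq:close}),
\[
   \E[\Phi_n^\lambda|\FF_{n-1}]
   \leq\Phi_{n-1}^\lambda+\lambda w_n\big[\Phi_{n-1}^\lambda-f(\theta_{n-1})\big]+\frac{\lambda R^2w_n^2}{2\rho}
   \leq\Phi_{n-1}^\lambda+\frac{\lambda R^2w_n^2}{2\rho}.
\]
Theorem~\ref{theo:super} applies to $X_n=\Phi_n^\lambda+M\in[0,2M]$ and $Y_n=0$.
Thus, almost surely, $(\Phi_n^\lambda)_{n\geq0}$ converges for every integer
$\lambda>L/\rho$. By~(\ref{eq:close}),
$\limsup_nf(\theta_n)-\liminf_nf(\theta_n)\leq R^2/(2\lambda\rho)$ for all these
$\lambda$. Hence $f(\theta_n)$ has a limit $f_\infty$, which is~(i).

\proofstep{Convergence of $\barf_n$}
By Lemma~\ref{lemma:avg} with $U_n=f_n(\theta)$, almost surely
$\barf_n(\theta)\to f(\theta)$ for all $\theta$ in $Q$. For each $\eta>0$, the
set $Q$ contains a finite $\eta$-net of $\Theta$, and $\barf_n-f$ is
$2R$-Lipschitz. Thus $\limsup_n\sup_\Theta|\barf_n-f|\leq2R\eta$, which
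proves~(ii).

\proofstep{Convergence of the approximation error}
Take now $U_n\defin f_n(\theta_{n-1})$. Then
$\E[U_n|\FF_{n-1}]=f(\theta_{n-1})\to f_\infty$, so $\bar U_n\to f_\infty$ almost
surely by Lemma~\ref{lemma:avg}. Moreover,
\[
   \barg_n(\theta_n)\leq\barg_n(\theta_{n-1})=(1-w_n)\barg_{n-1}(\theta_{n-1})+w_nU_n,
\]
so $\barg_n(\theta_n)\leq\bar U_n$ by induction. The error
$\barh_n\defin\barg_n-\barf_n$ is in $\HH_L$ by~(\ref{eq:weights}) and
Lemma~\ref{lemma:sqrt}(ii). Using (i) and~(ii), almost surely
\[
   0\leq\varepsilon_n\defin\barh_n(\theta_n)\leq\bar U_n-\barf_n(\theta_n)
   \longrightarrow f_\infty-f_\infty=0.
\]

\proofstep{Stationarity}
As in~\cite{mairal}, we conclude from the fact that the error is nearly flat
where it is nearly zero. Since $\theta_n$ minimizes $\barf_n+\barh_n$, and
$\barh_n(\theta)\leq(\sqrt{\varepsilon_n}+\sqrt{L/2}\,\|\theta-\theta_n\|)^2$, we
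have for all $\theta$ in $\Theta$
\begin{equation}\label{eq:final}
   \barf_n(\theta)-\barf_n(\theta_n)\geq\varepsilon_n-\barh_n(\theta)
   \geq-\sqrt{2L\varepsilon_n}\,\|\theta-\theta_n\|-\frac L2\|\theta-\theta_n\|^2.
\end{equation}
Replace $\theta$ by $\theta_n+t(\theta-\theta_n)$, divide by $t$, and let
$t\downarrow0$. This gives
$\nabla\barf_n(\theta_n,\theta-\theta_n)\geq-\sqrt{2L\varepsilon_n}\,\|\theta-\theta_n\|$,
and (iii) follows. Along a subsequence with $\theta_n\to\theta_\infty$,
(ii) allows us to pass to the limit in~(\ref{eq:final}):
\[
   f(\theta)-f(\theta_\infty)\geq-\frac L2\|\theta-\theta_\infty\|^2
   \qquad\text{for all $\theta$ in $\Theta$.}
\]
The same differentiation, now at $\theta_\infty$, gives~(iv).
\end{proof}

\end{document}
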